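# Convex Approximation of Generative Constraints on Polynomial Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be used to constrain a discriminative classifier, by requiring that the classifier err with probability at most η under the model. This constraint is convex for linear classifiers and elliptical models. We show that for polynomial classifiers it is nearly convex, with a loss that does not depend on the number of features. If each of arbitrarily many polynomials of degree k is negative with probability at most η, then their sum is negative with probability at most η·log^{k+o(1)}(1/η). This holds for all elliptical distributions, for naive Bayes models with probabilities bounded away from zero, for Lipschitz latent-variable models with Gaussian noise, and for finite mixtures of these. The exponent k is optimal for every k ≥ 2. For naive Bayes and Gaussian models, we also give a polynomial-time cutting-plane algorithm with polylogarithmic loss.

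## 1. Introduction

Epshteyn and DeJong (2006) incorporate domain knowledge into a support vector machine through a generative model of each class. The classifier must fit the data, and each model may put probability at most η on the wrong side of the decision boundary. Their method depends on the fact that this requirement is a second-order cone constraint when the model is elliptical and the classifier is linear. They close by asking how to approximate it with convex constraints for other distributions and for nonlinear classifiers, such as those obtained from kernels.

In this work, we answer the question for polynomial kernels and several broad families of models. Let μ be a distribution on n features, let V be the space of polynomials of degree at most k, and put

$$\mathcal C_\eta=\{q\in V:\ \mu(q<0)\le\eta\}.$$

In stochastic programming, membership in $\mathcal C_\eta$ is called a *chance constraint*. Our main result is that

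$$\mathcal C_\eta\ \subseteq\ \operatorname{conv}\mathcal C_\eta\ \subseteq\ \mathcal C_{\eta\log^{k+o(1)}(1/\eta)}, \tag{1.1}$$

uniformly in n. This can be read as a union bound in which the number of events does not appear.

The proof restricts the polynomials to a random *slice* of the feature space. The slice is large enough to meet any given set of probability η with constant probability. It is also small enough that the polynomials span only about log^k(1/η) dimensions on it. Linear algebra in this small space then gives (1.1).

Section 2 explains why the standard convex approximations fall short. Section 3 gives definitions and two tools. We prove (1.1) in Section 4, give the algorithm in Section 5, and show in Section 6 that the exponent is optimal. Section 7 discusses related work, and Section 8 lists what remains open.

## 2. Linear vs. Polynomial Chance Constraints

One general way to approximate a chance constraint is Carathéodory's theorem. Every element of $\operatorname{conv}\mathcal C_\eta$ is a sum of at most dim V elements of $\mathcal C_\eta$, so it is negative with probability at most η·dim V. The factor dim V is of order $n^k$. For a quadratic classifier on 10,000 words, it is about fifty million.

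Another is conditional value-at-risk (Nemirovski & Shapiro, 2006). For a continuous distribution, it certifies $q\in\mathcal C_\rho$ by requiring $\mathbb E[q\mathbf 1_B]\ge0$ for every event B of probability ρ. Let x be standard Gaussian, let k ≥ 3 be odd, and take

$$q=x_1^{k-1}(t-x_2),\qquad \Pr(x_2>t)=\eta .$$

Then $q\in\mathcal C_\eta$. Let B be the union of $\{x_2>t\}$ and a strip $\{|x_1|\le O(\rho)\}$. We have $\mathbb E[q\mathbf 1_B]\le-\Omega(\eta/t)+O(t\rho^k)$. So the best level that can be certified is at least $\eta^{1/k}$, up to logarithms. Thus the first method loses a power of n, and the second loses a power of η.

Some assumption on μ is needed to do better. If the $x_i$ are independent bits equal to 1 with probability η, then each $-x_i$ lies in $\mathcal C_\eta$. Their sum is negative with probability tending to 1 as n grows.

## 3. Preliminaries

We consider three kinds of generative model.

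- **(a) Naive Bayes.** The n features are independent and take finitely many values. Each value has probability at least α, where 0 < α ≤ 1/2.
- **(b) Elliptical.** $X=t+R\,BU$, where t is a vector, B is a matrix, U is uniform on a Euclidean unit sphere, and R ≥ 0 is independent of U. The law of R is arbitrary.
- **(c) Latent variable.** $X=G(\xi)+\sigma Z$, where ξ and Z are independent standard Gaussian vectors, G is Λ-Lipschitz, and σ > 0. For example, G may be a neural network.

For model (a), we let V be the span of all functions that depend on at most k features. This space contains the polynomials of degree at most k. Every subset of a finite space is regarded as open. We write $V|_E$ for the space of restrictions of members of V to a set E.

Our first tool is the spread lemma (Alweiss, Lovett, Wu, & Zhang, 2021; Frankston, Kahn, Narayanan, & Park, 2021).

**Proposition 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf S$ be a random subset of a finite set, with $|\mathbf S|\le m$ and m ≥ 2. Suppose that $\Pr(T\subseteq\mathbf S)\le s^{|T|}$ for every set T. Let W contain each element independently with probability $C_0s\ln m\le1$. Then, with probability at least 0.9, W contains a set in the support of $\mathbf S$.*

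Our second tool is a hypercontractive inequality for random erasures. Inequalities of this kind are standard, and we include a proof of the form we need.

**Proposition 3.2.** *Let μ be of type (a), and let $f=\mathbf 1_A/\mu(A)$. Let I contain each feature independently with probability ρ, and put $f_I=\mathbb E[f\mid x_I]$. For λ ≥ 1 and $\theta=\lambda\min(1,\rho\alpha^{-\lambda})$,*

$$\mathbb E_I\,\mathbb E_\mu f_I^{1+\lambda}\le\mu(A)^{-(1+\lambda)\theta/(1+\theta)} .$$

*Proof.* Put r = 1+λ and p = 1+θ. The right side equals $\|f\|_p^r$. It suffices to show that the positive operator $f\mapsto f_I(x)$, taking values in functions of (I, x), is a contraction from $L_p$ to $L_r$. This is immediate if ρ = 0 or p = r.

Otherwise p < r. Such contractions tensorize by Minkowski's inequality, so we may assume that there is one feature. Let f ≥ 0 have mean 1, so that f ≤ 1/α. Define $\phi_s(t)=t^s-1-s(t-1)$. This function and its derivative vanish at 1. Comparing second derivatives gives

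$$\phi_r\le\frac{r\lambda}{p\theta}\,\alpha^{-\lambda}\phi_p\quad\text{on }[0,1/\alpha].$$

Since $\theta=\lambda\rho\alpha^{-\lambda}$,

$$\mathbb E f_I^r=1+\rho\,\mathbb E\phi_r(f)\le1+\tfrac rp\,\mathbb E\phi_p(f)\le(1+\mathbb E\phi_p(f))^{r/p}=\|f\|_p^r.\qquad∎$$

## 4. Near-Convexity via Low-Dimensional Slices

**Theorem 4.1.** *Fix k ≥ 1 and ε > 0, and let μ be of type (a), (b) or (c). For all 0 < η ≤ 1/2 and all $q_1,\dots,q_M\in\mathcal C_\eta$,*

$$\mu(q_1+\dots+q_M<0)\le C\,\eta\log^{k+\varepsilon}(1/\eta).$$

*The constant C depends only on k and ε, together with α in case (a) and Λ/σ in case (c). For a mixture of c such models with arbitrary weights, the bound holds with cC in place of C.*

Since $\mathcal C_\eta$ is closed under positive scaling, this gives (1.1). The theorem also holds, with a larger C, when ties count as errors. To see this, apply it at level 2η to the polynomials $q_i-\tau$, for a sufficiently small τ > 0.

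The proof rests on the following notion.

**Definition 4.2.** *The distribution μ has slices of dimension D at level u if the following holds. Given finitely many open sets, each of probability greater than u and each carrying a nonnegative weight, there is a set E with $\dim V|_E\le D$ such that the sets meeting E carry at least a quarter of the total weight.*

We first show that slices imply near-convexity.

**Proposition 4.3.** *Suppose that μ has slices of dimension D(u) at every level u ≤ η. Then, for all $q_1,\dots,q_M\in\mathcal C_\eta$,*

$$\mu\Big(\sum_iq_i<0\Big)\le16\int_0^\eta D(u)\,du .$$

*Proof.* Let $F=\sum_i|q_i|$. Put $\pi_i=|q_i|/F$ where F > 0, and $\pi_i=0$ elsewhere. Let

$$t_i(u)=\inf\{t\ge0:\mu(\pi_i>t)\le u\}$$

be the decreasing rearrangement of $\pi_i$. Wherever $\sum_iq_i<0$, the negative terms account for more than half of F. Each event $\{q_i<0\}$ has probability at most η. Hence

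$$\mu\Big(\sum_iq_i<0\Big)\le2\sum_i\mathbb E[\pi_i\mathbf 1_{q_i<0}]\le2\int_0^\eta\sum_it_i(u)\,du .$$

It remains to prove that $\sum_it_i(u)\le8D(u)$.

Fix u. Whenever $t_i(u)>0$, the set $A_i=\{\pi_i>t_i(u)/2\}$ is open and has probability greater than u. Give it weight $t_i(u)$, and take E from Definition 4.2. For each $A_i$ that meets E, choose a point $x_i\in A_i\cap E$.

The vectors $(q_1(x_i),\dots,q_M(x_i))/F(x_i)$ span a space of dimension at most D(u). Among them choose a basis of maximum volume, coming from points $y_1,\dots,y_r$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in [−1, 1]. Its i-th coordinate therefore satisfies $\pi_i(x_i)\le\sum_s\pi_i(y_s)$. Since $\sum_i\pi_i(y_s)=1$,

$$\frac18\sum_it_i(u)\le\sum_{i:\,A_i\cap E\neq\emptyset}\pi_i(x_i)\le\sum_{s=1}^r\sum_i\pi_i(y_s)=r\le D(u).\qquad∎$$

We now construct slices for naive Bayes models. We hash the features into blocks and keep a short list of candidate values for each block. The resulting *grid* consists of all points whose value in every block is a candidate. Its *width* is the total number of candidates.

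On a grid of width w, a function of k features is a linear combination of products of at most k indicators of candidates. Hence

$$\dim V|_E\le(w+1)^k. \tag{4.1}$$

**Proposition 4.4.** *Let μ be of type (a), let λ ≥ 1 and 0 < u < 1, and put L = ln(2/u). There is a random grid of width $O_{\alpha,\lambda}(L^{1+1/\lambda}\ln(2+L))$ that meets each fixed set A with μ(A) > u with probability at least 1/2.*

*Proof.* Put

$$m=\lceil\lambda(1+\lambda)\alpha^{-\lambda}L\rceil,\qquad K=(24m)^{1/\lambda}.$$

Assign the features independently and uniformly to m blocks. Let $\nu=\mu(\cdot\mid A)$, and let f be its density with respect to μ. For a set J of blocks, let $f_J$ be the conditional expectation of f given the features in those blocks.

*The conditional law is spread.* Each feature falls in J with probability |J|/m. Averaging over the assignment and applying Proposition 3.2 gives

$$\mathbb E\,\mathbb E_\nu f_J^\lambda=\mathbb E\,\mathbb E_\mu f_J^{1+\lambda}\le e^{|J|}.$$

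Call x *bad* if $f_J(x)>K^{|J|}$ for some nonempty J. By Markov's inequality, the expected ν-probability of the bad points is at most

$$\sum_{J\ne\emptyset}(e/K^\lambda)^{|J|}\le e^{e/24}-1<\tfrac18 .$$

So, with probability at least 3/4 over the assignment, the bad points have ν-probability at most 1/2. In that case let ν′ be ν conditioned on the other points. For every nonempty J and all block values $y_j$,

$$\nu'(\text{block }j\text{ equals }y_j\text{ for all }j\in J)\le2K^{|J|}\prod_{j\in J}\mu(y_j). \tag{4.2}$$

*Choosing the candidates.* Let N be a large integer. Form a ground set with $\lceil N\mu(y)\rceil$ copies of each value y of each block. It has at most 2Nm elements. Let W contain each element independently with probability $2C_0K\ln m/N$. A value is a candidate if one of its copies lies in W. If $|W|>40C_0Km\ln m$, we return the empty grid instead. This happens with probability at most 0.1. The construction does not depend on A.

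Draw x from ν′, and let $\mathbf S$ contain one uniformly random copy of each of its m block values. By (4.2), $\Pr(T\subseteq\mathbf S)\le(2K/N)^{|T|}$ for every T. By Proposition 3.1, with probability at least 0.9 all block values of some point of A are candidates. The grid therefore meets A with probability at least 0.75·0.9 − 0.1 > 1/2. ∎

The continuous models reduce to this discrete case.

**Corollary 4.5.** *Consider finitely many weighted open subsets of $\mathbb R^n$, each of standard Gaussian probability greater than u. Some linear subspace of dimension $O_\lambda(L^{1+1/\lambda}\ln(2+L))$ meets sets carrying at least half of the total weight.*

*Proof.* Replace each Gaussian coordinate by a normalized sum of independent random signs. The sets are open and finite in number. By the central limit theorem, each still has probability greater than u once there are enough signs.

Apply Proposition 4.4 to the signs, and fix a grid that meets at least half of the weight. The map from signs to $\mathbb R^n$ is linear, so the image of a grid point is a sum of one vector for each block. The image of the grid thus lies in a subspace whose dimension is at most the width. ∎

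*Proof of Theorem 4.1.* Choose λ ≥ 1 with k/λ < ε. We show that each model has slices of dimension $O(\log^{k+\varepsilon}(2/u))$. The theorem then follows from Proposition 4.3, because $\int_0^\eta\log^a(2/u)\,du=O_a(\eta\log^a(1/\eta))$. Note that (4.1) also holds when E is an affine subspace of dimension w.

*Case (a).* Apply Proposition 4.4 and (4.1).

*Case (b).* For an open set A, let

$$A'=\{z:\ t+sBz\in A\text{ for some }s\in\mathbb R\}.$$

This set is open and invariant under positive scaling. It contains U whenever X ∈ A, so its Gaussian probability is at least μ(A). If a linear subspace E meets A′, then t + BE meets A. Now apply Corollary 4.5.

*Case (c).* Let γ denote standard Gaussian measure, and put $\varphi_A(\xi)=\Pr(X\in A\mid\xi)$. If μ(A) > u, then $\varphi_A>u/2$ on a set of probability at least u/2. By Gaussian isoperimetry, ξ lies within distance $\sqrt{2\ln(2/u)}$ of a point of that set with probability at least 1/2.

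The Cauchy–Schwarz inequality gives $\gamma(Y)\ge\gamma(Y+y)^2e^{-\|y\|^2}$ for every measurable set Y and vector y. Since G is Λ-Lipschitz, it follows that with probability at least 1/2,

$$\varphi_A(\xi)>u':=(u/2)^{2+2\Lambda^2/\sigma^2}.$$

Fix a value of ξ for which this holds for sets carrying half of the weight. Apply Corollary 4.5 at level u′ to the corresponding sets $(A-G(\xi))/\sigma$. We obtain an affine subspace that meets a quarter of the original weight. Finally, $\ln(2/u')=O((1+\Lambda^2/\sigma^2)\ln(2/u))$.

*Mixtures.* A set of probability greater than u has probability greater than u under some component. Assign it to that component, and take the union of the c resulting slices. ∎

## 5. Computing the Convex Constraints

To use the relaxation, we need to produce a valid linear constraint whenever the current classifier errs too often. The next theorem does so, at the cost of a larger exponent. Throughout this section, k and α are fixed and η ≤ 1/2.

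**Theorem 5.1.** *Let μ be of type (a), given by samplers for its features. There is $\kappa=O(\log^{14k}(1/\eta))$ with the following property. Given a membership oracle for a set S with μ(S) ≥ κη, a randomized algorithm running in time poly(n, 1/η, log(1/δ)) finds, with probability at least 1−δ, a nonempty list P of points of S such that*

$$\sum_{x\in P}q(x)\ge0\quad\text{for every }q\in\mathcal C_\eta. \tag{5.1}$$

*Proof.* See Appendix A. ∎

If $S=\{p<0\}$, then p violates (5.1). This yields a polynomial-kernel version of the first step of Epshteyn and DeJong's procedure, in which the class models are held fixed.

**Corollary 5.2.** *Let the class models $\mu_1,\mu_{-1}$ be of type (a) or Gaussian. Let f be a convex function of the coefficients of q, with value and subgradient oracles. Suppose that the set*

$$\{q:\ \|q\|_2\le R,\ \ f(q)\le f^*,\ \ \mu_y(yq<1)\le\eta\text{ for }y=\pm1\}$$

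*contains a ball of radius r. With poly(n, 1/η, log(R/r), log(1/δ)) arithmetic operations and oracle calls, one can find, with probability at least 1−δ, a polynomial q with $f(q)\le f^*$ and $\mu_y(yq<1)=O(\eta\log^{14k}(1/\eta))$ for both y.*

*Proof.* For models of type (a), run the ellipsoid method. At each center q, estimate both error probabilities to within κη. If one estimate exceeds 2κη, apply Theorem 5.1 to $S=\{yq<1\}$, and cut with the inequality $\sum_{x\in P}(yq'(x)-1)\ge0$. This removes no point of the ball. Otherwise, record q and cut with a subgradient of f.

The volume eventually falls below that of the ball. Some subgradient cut must therefore remove a point of the ball, and the center recorded at that cut has $f\le f^*$. Return the best recorded center.

For a Gaussian model, replace each underlying standard coordinate by a normalized sum of N signs. An axis-parallel line meets $\{yq<1\}$ in at most k+1 intervals. Applying the Berry–Esseen theorem one coordinate at a time, every such probability changes by $O(nk/\sqrt N)$. Choose N to make this at most η, and use the discrete case at level 2η. ∎

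## 6. Optimality of the Exponent

Every convex set containing $\mathcal C_\eta$ contains all averages of its members. The following examples therefore limit every convex relaxation.

**Theorem 6.1.** *For every k ≥ 2 and $\eta\le2^{-k}$, let $m=\lceil\log_2(1/\eta)\rceil$, and let μ be uniform on $\{0,1\}^m$. Some sum of members of $\mathcal C_\eta$ is negative with probability at least $\frac12\binom mk\eta$.*

*Proof.* For each set S of k features, write $x_S=\prod_{i\in S}x_i$ and put

$$q_S=\Big(\sum_ix_i-k\Big)^2-x_S .$$

This polynomial is negative only at the indicator vector of S, which has probability $2^{-m}\in(\eta/2,\eta]$. The sum of all the $q_S$ equals −1 at every point with exactly k ones. ∎

Thus the worst-case loss on the Boolean cube is exactly $\log^{k+o(1)}(1/\eta)$. Nearly the same loss occurs for a continuous model.

**Theorem 6.2.** *For every k ≥ 8, there are arbitrarily small η and standard Gaussian distributions under which a sum of members of $\mathcal C_\eta$ is negative with probability at least*

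$$c_k\,\eta\left(\frac{\log(1/\eta)}{\log\log(1/\eta)}\right)^{k-4},\qquad c_k>0 .$$

*Proof.* See Appendix B. ∎

## 7. Related Work

Linear chance constraints with η ≤ 1/2 are convex for elliptical distributions, and also for symmetric log-concave ones (Lagoa, Li, & Sznaier, 2005). Lubin, Bienstock and Vielma (2015) treat two-sided Gaussian constraints and approximate a special class of quadratic ones. Nemirovski and Shapiro (2006) develop convex approximations based on expectations of surrogate losses. The scenario method (Calafiore & Campi, 2005) applies to all distributions, with guarantees that depend on the number of decision variables. For polynomial constraints, Lasserre (2017) gives a convergent hierarchy of approximations. To our knowledge, no earlier result bounds the loss from convexification by a dimension-free polylogarithmic factor for every degree.

The closest results in learning theory concern polynomial threshold functions with a fraction η of corrupted examples. Under the Gaussian distribution, Diakonikolas, Kane and Stewart (2018) obtain error about $\eta^{1/(k+1)}$. Diakonikolas, Kane, Kontonis, Liu and Zarifis (2024) improve this to $O(\eta^{1-c})$ for every fixed c > 0. They decompose polynomials to find regions on which all low-degree polynomials are well behaved. Our algorithm also looks for such a region, but finds it with slices. Their output is a decision list, and they do not study the convex hull of $\mathcal C_\eta$.

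Theorem 5.1 can be viewed as a centerpoint theorem for polynomial features. González-Mazón, Hubard and Karasev (2023) prove related statements for general measures, with bounds that depend on the dimension.

Several of our ingredients are borrowed. Amireddy, Behera, Paraashar, Srinivasan and Sudan (2024) hash coordinates to obtain random subcubes, and analyze them by hypercontractivity and the second moment method. Lemma A.1 follows that approach. The spread lemma is what allows Proposition 4.4 to reach nearly linear width. Maximum-volume bases go back to Auerbach, and their efficient approximation is due to Awerbuch and Kleinberg (2008). The deletion of high-leverage points in Appendix A follows Dunagan and Vempala (2004).

## 8. Conclusions and Future Work

We have shown that, for several broad families of generative models, the constraint that a model places on a polynomial classifier is convex up to a polylogarithmic change in the error level. The number of features plays no role, and the exponent of the logarithm is optimal.

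Several questions remain. We do not know whether Theorem 4.1 holds for every log-concave distribution. For Gaussians, the best exponent lies between k−4 and k when k ≥ 8. Our algorithm has exponent 14k, and it does not cover general models of types (b) and (c). Finally, we have held the class models fixed. Choosing them jointly with the classifier, as in the full bilevel program of Epshteyn and DeJong, is a further source of nonconvexity.

## Appendix A. The Separation Algorithm

Put $m=\lceil2\ln(1/\eta)/\alpha\rceil$ and $D=(m^2+1)^k$. We use finite slices, generated as follows. Assign the features independently and uniformly to m blocks. For each block, draw m independent candidates from its marginal distribution. Then form $b=\lceil1/\eta\rceil$ points, each choosing a uniformly random candidate in every block independently.

Each point of a slice has a *code* in $\{0,1\}^D$, listing the products of at most k indicators of its choices. On the slice, every q ∈ V is a linear function of the code.

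**Lemma A.1.** *A finite slice meets any given set A with probability at least $\frac17\min(1,\mu(A)/\eta)$.*

*Proof.* Assume μ(A) > 0, and put η′ = max(μ(A), η). Each point has law μ. Two points make the same choice on a set J of blocks, where |J| is binomial with parameters m and 1/m.

Condition on J, and apply Proposition 3.2 with λ = 1 and $\theta=\min(1,|J|/(\alpha m))$. Both points lie in A with probability at most

$$\mu(A)^{1+\frac{1-\theta}{1+\theta}}\le\mu(A)\,\eta'\,\eta^{-2\theta}\le\mu(A)\,\eta'e^{|J|}.$$

Also $\mathbb Ee^{|J|}\le e^{e-1}<6$. So the number Y of points in A satisfies $\mathbb EY=b\mu(A)$ and

$$\mathbb EY^2\le b\mu(A)+6b^2\mu(A)\eta'\le7b^2\mu(A)\eta'.$$

Now use $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

**The algorithm.** Let $\Phi(x)\in\{0,1\}^v$ list the indicators of all assignments to at most k features. Then v = poly(n), and the members of V are the linear functions of Φ. For a sample size N ≥ 8v to be chosen below, put

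$$T=68D^7,\qquad\kappa=100T,\qquad\beta=\lceil8v^2\ln(Nv)\rceil.$$

Draw N independent finite slices. By rejection sampling, also draw a list P of N independent points from $\mu(\cdot\mid S)$. The list will shrink during the algorithm, and in this appendix we write

$$\|q\|^2=\frac1N\sum_{x\in P}q(x)^2 .$$

We also maintain a collection of slabs $\{|q|\le\theta\}$, which is initially empty. The *active region* R consists of the points of S that lie in all the slabs and satisfy $q(x)^2\le\beta\|q\|^2$ for every q ∈ V. This region only shrinks.

For a slice E, let $M_E(q)=\max_{E\cap R}|q|$, with value 0 if the intersection is empty. Let $H_q(\theta)$ be the fraction of slices with $M_E(q)>\theta$. Put $a_q(\theta)=|\{x\in P:|q(x)|>\theta\}|/N$. Repeat the following steps.

1. While some point of P lies outside R, delete it.
2. In each slice, choose a basis of the active codes in which every active code has coefficients in [−2, 2]. Let $J_E(q)$ be 4D times the sum of $q^2$ over the basis points. Then $M_E^2\le J_E\le4D^2M_E^2$. Let J be the average of the forms $J_E$. If $J(q)\le T\|q\|^2$ for all q, output P and stop.
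3. Otherwise, take a violating q and a threshold θ ≥ 0 with
$$H_q(2D\theta)\ge\max\big(1/\beta,\ 4D^3a_q(\theta)\big). \tag{A.1}$$
Add the slab $\{|q|\le\theta\}$, and delete the points of P outside it.

All tests are linear algebra over the rationals. To find the basis in Step 2, swap in any code that has a coefficient larger than 2 in absolute value. Each swap more than doubles the volume. Squared volumes are integers between 1 and $D^D$, so polynomially many swaps suffice. Both sides of (A.1) are step functions, so only polynomially many thresholds need to be tried.

**Lemma A.2.** *The threshold in Step 3 exists. The algorithm adds at most $\beta D^3$ slabs and deletes at most N/2 points.*

*Proof.* Suppose that (A.1) fails for every θ. Then $H_q(2D\theta)\le4D^3a_q(\theta)+1/\beta$. The left side vanishes for $2D\theta\ge\sqrt\beta\|q\|$. Multiply by 2θ and integrate up to that point. This shows that the average of $M_E(q)^2$ is at most $(16D^5+1)\|q\|^2$. Hence $J(q)\le T\|q\|^2$, a contradiction.

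Next fix a slice, and consider an execution of Step 3 with $M_E(q)>2D\theta$. Afterwards, all its active points satisfy |q| ≤ θ. Suppose that the rank of the active codes has not dropped. Expand the code at which $M_E(q)$ was attained in a maximum-volume basis of the remaining codes. Some coefficient exceeds 2 in absolute value, so the maximum volume has more than halved.

Each slice therefore takes part in at most $D(1+\frac D2\log_2D)\le D^3$ such executions. Consequently, the values $H_q(2D\theta)$ sum to at most $D^3$ over the whole run. By (A.1), there are at most $\beta D^3$ slabs, and Step 3 deletes at most N/4 points.

Finally, consider the matrix $\sum_{x\in P}\Phi(x)\Phi(x)^{\mathsf T}$. The product of its nonzero eigenvalues is an integer between 1 and $(Nv)^v$. No deletion increases this product unless the rank drops. A point deleted in Step 1 has leverage greater than β/N. Its deletion either lowers the rank or multiplies the product by less than 1−β/N. So Step 1 deletes at most $v+(N/\beta)v^2\ln(Nv)\le N/4$ points. ∎

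*Proof of Theorem 5.1.* Put $\omega=\eta/\mu(S)$ and $\zeta=\eta/\beta$. Then $\eta\le\omega\le1/(100T)$.

Consider the sets obtained by intersecting S with at most $\beta D^3+3$ quadratic inequalities in Φ. They include $S\cap\{q<0\}$. They also include $R\cap\{|q|>\theta\}$, because the last condition defining R describes an ellipsoid in a subspace.

This class has VC dimension polynomial in v, D and β. By Sauer's lemma, the events that a slice meets such a set have VC dimension polynomial in these quantities and log b. Since β grows only logarithmically in N, some N = poly(n, 1/η, log(1/δ)) makes all empirical frequencies in both classes accurate to within ζ, with the required probability. Assume that this holds.

Consider the final state of the algorithm, and let $q\in\mathcal C_\eta$. If ‖q‖ = 0, then (5.1) is trivial, so normalize to ‖q‖ = 1. Lemma A.1, applied to $R\cap\{|q|>\theta\}$, gives

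$$\min(a_q(\theta),\omega)\le7\omega(H_q(\theta)+\zeta)+\zeta\le7\omega H_q(\theta)+2\zeta .$$

We have $a_q(\theta)=0$ for $\theta^2\ge\beta$. By the stopping rule, the average of $M_E(q)^2$ is at most T. Therefore

$$\int_0^\infty2\theta\min(a_q(\theta),\omega)\,d\theta\le7\omega T+2\zeta\beta\le8\omega T. \tag{A.2}$$

It follows that any collection of at most 2ωN points of P contributes at most 16ωT ≤ 0.16 to $\|q\|^2$. Inequality (A.2) also gives $a_q(3\sqrt T)<\omega$. So the points with $|q|\le3\sqrt T$ contribute at least 0.84, and

$$\frac1N\sum_{x\in P}|q(x)|\ge\frac{0.28}{\sqrt T}.$$

At most (ω+ζ)N ≤ 2ωN points of P have q < 0. By the Cauchy–Schwarz inequality, their contribution to the last sum is at most $\sqrt{2\omega\cdot16\omega T}<0.06/\sqrt T$. This is less than half of the sum, which proves (5.1). By Lemma A.2, P is nonempty and the running time is polynomial. ∎

## Appendix B. The Gaussian Lower Bound

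*Proof of Theorem 6.2.* Put j = k−4, and work in $\mathbb R^m$ with m large. Implied constants depend only on k. Define

$$g(x)=\sum_i(x_i^2-x_i)^2+\Big(\sum_ix_i-j\Big)^2,$$

$$\tau=m^{-j-3},\qquad\rho=m^{-j-4},\qquad t_0=m^{-4j-12}.$$

If $g(x)\le\rho^2$, then every coordinate is within 2ρ of 0 or 1, and exactly j coordinates are close to 1. Let S be the set of those coordinates, and say that x is *near* S. Then $x_S=1+O(\rho)$. For every other set S′ of size j, we have $|x_{S'}|=O(\rho)<\tau$.

For $t\le t_0$, let $R_S(t)$ consist of the points near S with g < t. These sets are disjoint. By symmetry they have a common Gaussian probability v(t). For $t\in[t_0/2,t_0]$, the set $R_S(t)$ lies between the cubes of half-width $t_0$ and 2ρ around the indicator vector of S. Hence $v(t)=e^{-\Theta(m\log m)}$.

The sequence $t_0(1-m^{-2})^i$ stays in this interval for $i\le m^2/2$, so v cannot halve at every step. Choose t in the interval with

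$$v(t')\ge v(t)/2,\qquad t'=(1-m^{-2})t .$$

Put z = g/t. For each S of size j, define

$$q_S=x_S(z-1)+\tau(1+z^2).$$

Its degree is at most max(j+4, 8) = k.

Suppose that $q_S(x)<0$ and $\|x\|_\infty\le m$. Since $1+z^2\ge|z-1|\max(1,z)$, we have $|x_S|>\tau\max(1,z)$. It follows that $g(x)<tm^j/\tau<\rho^2$. So x is near some set, and that set is S because $|x_S|>\tau$. Then $x_S>0$, which forces z < 1. Thus $x\in R_S(t)$, and

$$\gamma(q_S<0)\le v(t)+2me^{-m^2/2}\le2v(t)=:\eta .$$

On each $R_S(t')$, we have $\sum_{S'}x_{S'}\ge1/2$ and $z\le1-m^{-2}$. On that set, therefore,

$$\sum_{S'}q_{S'}\le-\tfrac12m^{-2}+2m^j\tau<0 .$$

So the sum is negative with probability at least $\binom mj\eta/4$. Since $\log(1/\eta)=\Theta(m\log m)$, the theorem follows. ∎
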